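# Bayesian Consistency for Autoregressive Models without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior consistency for vector autoregressions of any fixed order, with unrestricted roots and an unknown innovation density of finite variance. Suppose that the prior on the coefficients has a bounded, continuous, positive density, and that mild moment and regularity conditions hold. Consistency then depends on whether every explosive root has a one-dimensional eigenspace. If so, the Kullback–Leibler property gives weak consistency, up to the location of the innovations when 1 is a root. The i.i.d. summability condition, with a moment condition on gradients, then gives strong consistency in probability. If not, the posterior mass of a neighbourhood of the truth vanishes exponentially fast, whenever the innovation density is smooth and its prior has large enough support. We also construct one fixed prior on the coefficients which gives weak consistency, in the same sense, at every coefficient matrix, provided that no linear combination of the innovations is normal.

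*AMS subject classifications:* Primary 62G20; secondary 62M05, 62M10.

*Keywords:* Posterior consistency; transition density; explosive root; unit root; nonparametric mixture; Jordan form.

## 1 Introduction

Consider observations in $\mathbb R^d$ generated by

$$X_t=\theta_0S_{t-1}+\varepsilon_t,\qquad S_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top\in\mathbb R^D,\quad D=dp.$$

Here $S_0$ is fixed, $\theta_0$ is any $d\times D$ matrix, and the $\varepsilon_t$ are i.i.d. with a density $g_0$ of finite second moment. This is a Markov process of order $p$, with transition density $f_0(x|s)=g_0(x-\theta_0s)$. We write $f_{\theta,g}$ and $\mathbb P_{\theta,g}$ for the transition density and law at a general parameter. Probabilities refer to the true law $\mathbb P_0$ unless stated otherwise.

Let $A_\theta$ be the companion matrix of $\theta$, and put $A=A_{\theta_0}$ and $B=(I,0,\dots,0)^\top$, so that $S_t=AS_{t-1}+B\varepsilon_t$. The eigenvalues of $A$ are the *roots*, and those of modulus greater than one are *explosive*. We call $\theta_0$ *regular* if every explosive root has a one-dimensional eigenspace, and *singular* otherwise. When $d=1$, every $\theta_0$ is regular.

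A prior $\Pi=\Lambda\times Q$ on $(\theta,g)$ leads to the posterior

$$\Pi^n(\mathcal A)=\frac{L_n(\mathcal A)}{I_n},\qquad L_n(\mathcal A)=\int_{\mathcal A}R_n\,\mathrm d\Pi,\qquad R_n(\theta,g)=\prod_{t=1}^n\frac{g(X_t-\theta S_{t-1})}{g_0(\varepsilon_t)},$$

where $I_n=\int R_n\,\mathrm d\Pi$. Two assumptions are in force throughout.

**(A1)** $\Lambda$ has moments of all orders, $\int\|g\|_\infty^p\,\mathrm dQ<\infty$, and $Q$-almost every $g$ is continuous with $|\log g(x)|\le C_g(1+|x|^2)$ for some $C_g$.

**(A2)** $Q\{g:\int g_0\log(g_0/g)<\delta\}>0$ for every $\delta>0$.

The second is the Kullback–Leibler property for i.i.d. data. We call $\Lambda$ *diffuse* if it has a bounded Lebesgue density which is positive and continuous at $\theta_0$.

For i.i.d. data, consistency is obtained from tests [Schwartz, 1965, Barron et al., 1999, Ghosal et al., 1999] or from martingales [Walker, 2004]. Ghosal and Tang [2006], Tang and Ghosal [2007] and Ghosal and van der Vaart [2007] carry these methods to ergodic Markov processes. Shalizi [2009] treats dependent data under an equipartition assumption. Antoniano-Villalobos and Walker [2015], motivated by autoregressions outside the stationary region, introduce a two-step Hellinger distance which separates transition densities from every starting point. Their bound on $L_n$ makes no use of ergodicity, but their bound on $I_n$ does. For nonstationary data there is a parametric theory [Phillips and Ploberger, 1996, Kim, 1998]. We know of no nonparametric consistency theorem for a single trajectory which allows unit and explosive roots.

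The difficulty is visible when $d=p=1$ and $|\theta_0|>1$. Only coefficients within about $|\theta_0|^{-n}$ of $\theta_0$ fit the data, so $I_n$ is of order $|\theta_0|^{-n}$. The usual estimate, $I_n>e^{-cn}$ for every $c>0$, is false. A bound $L_n<e^{-bn}$ with a small $b$ is therefore of no use, and the exponential order of $I_n$ has to be matched exactly in the numerator, uniformly over innovation densities.

We carry out this matching, with three consequences.

1. If $\Lambda$ is diffuse and $\theta_0$ is regular, the posterior is consistent for $\theta$ and weakly consistent for $g$, up to translation when 1 is a root (Theorem 3.1). Under a summability condition and a gradient condition on $Q$, the transition density is recovered in Hellinger distance, uniformly over bounded sets of states. This holds in probability, and almost surely if 1 is not a root (Theorem 3.3).
2. If $\theta_0$ is singular, $g_0$ is smooth and $Q$ has large enough support, every diffuse $\Lambda$ is inconsistent (Theorem 3.2).
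3. There is an explicit $\Lambda$, depending only on $d$ and $p$, for which the conclusion of Theorem 3.1 holds at every $\theta_0$, provided that no nonzero linear combination of the coordinates of $\varepsilon_1$ is normal (Theorem 4.1).

The regularity condition, and the decomposition of an explosive path into a trend and a forward-looking remainder, come from the theory of least squares [Anderson, 1959, Lai and Wei, 1983, Nielsen, 2008]. Nielsen shows that least squares is inconsistent in the singular case; see also Sarkar and Rakhlin [2019], and Phillips and Magdalinos [2013], who propose an instrumental variable remedy. The normal case of Theorem 3.2 is the Bayesian counterpart of Nielsen's result.

Section 2 constructs neighbourhoods of $f_0$ that need no invariant measure. Section 3 bounds the numerator and denominator and treats diffuse priors. The new prior appears in Section 4, and examples in Section 5.

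## 2 A neighbourhood around $f_0$

We write $|\cdot|$ for the Euclidean norm of a vector or matrix. Put $\Delta=\theta_0-\theta$ and let

$$\xi_t=X_t-\theta S_{t-1}=\varepsilon_t+\Delta S_{t-1}$$

be the residuals at $\theta$. Under $\mathbb P_{\theta,g}$ they are i.i.d. with density $g$. Let $\mathcal U\subset\mathbb R^D$ be the generalized eigenspace of the explosive roots and $P$ the spectral projection onto it. Define

$$M(\theta)=\prod_\lambda\max(1,|\lambda|),\qquad M_0=M(\theta_0),$$

where the product runs over the eigenvalues of $A_\theta$, with multiplicity.

For $\theta=(\theta^{(1)},\dots,\theta^{(p)})$, let $\Phi_\theta(\omega)=I-\sum_i\theta^{(i)}\omega^i$, so that $\det\Phi_\theta(\omega)=\det(I-\omega A_\theta)$. Put $\Phi_0=\Phi_{\theta_0}$ and $\chi=\det\Phi_0$, and let $\mathsf L$ be the lag operator. Whatever the roots, $\chi(\mathsf L)X_t$ agrees for $t>D$ with the stationary moving average $V_t=\operatorname{adj}\Phi_0(\mathsf L)\varepsilon_t$.

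Set $N_\theta=(I+\theta\theta^\top)^{-1/2}$ and $\Psi_\theta=N_\theta\Phi_\theta$. The coefficient matrix $N_\theta(I,-\theta)$ has orthonormal rows, so the $\Psi_\theta$ lie in a compact set. Along every path,

$$\Psi_\theta(\mathsf L)\chi(\mathsf L)X_t=N_\theta\chi(\mathsf L)\xi_t,\qquad t>D+p.\tag{1}$$

We compare the law of the left side under $\mathbb P_0$ with that of the right side under $\mathbb P_{\theta,g}$. Fix Lipschitz functions $\varphi_j:(\mathbb R^d)^{\mathbb N}\to[0,1]$, each depending on finitely many coordinates, which together determine weak convergence. With $\xi$ an i.i.d. sequence from $g$, define

$$\rho(\theta,g)=\sup_{j\ge1}j^{-1}\big|\mathbb E\varphi_j(\Psi_\theta(\mathsf L)V)-\mathbb E\varphi_j(N_\theta\chi(\mathsf L)\xi)\big|.$$

If 1 is a root, the filter removes constants. We therefore put

$$d_*(g,g_0)=\inf\{d_w(g(\cdot+c),g_0):\chi(1)c=0\},$$

where $d_w$ is the Prokhorov distance. Thus $d_*=d_w$ unless 1 is a root.

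Part (c) of the next lemma is a version of the uniqueness of non-normal linear representations [Findley, 1986, Chan et al., 2006].

**Lemma 2.1.** *Suppose $\rho(\theta_j,g_j)\to0$ and $\sup_jM(\theta_j)<\infty$. Then, along a subsequence, $\theta_j$ converges to some $\theta$ and the following hold.*

(a) *If $\theta=\theta_0$, then $d_*(g_j,g_0)\to0$.*

(b) *If $\theta\ne\theta_0$ and $\Delta P=0$, then $M(\theta)>M_0$.*

(c) *If $\theta\ne\theta_0$, then $v^\top\varepsilon_1$ is normal for some $v\ne0$.*

*Proof.* We may assume $\Psi_{\theta_j}\to\Psi$. If $\xi^{(j)}$ is i.i.d. from $g_j$, then $N_{\theta_j}\chi(\mathsf L)\xi^{(j)}$ converges in law to $\Psi(\mathsf L)V$. Since $\chi(0)=1$, the vector $N_{\theta_j}\xi_1^{(j)}$ is an independent summand of a tight sequence, so it is tight after centring. Along a subsequence, therefore, $N_{\theta_j}(\xi^{(j)}-c_j)$ converges in law to an i.i.d. sequence $\zeta$ for some constants $c_j$, and $\chi(1)N_{\theta_j}c_j$ converges.

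As an independent summand of a square integrable vector, $\zeta_1$ is square integrable. Adjust the $c_j$ so that $\mathbb E\zeta_1=0$, and write $e_t=\varepsilon_t-\mathbb E\varepsilon_t$. Then

$$\chi(\mathsf L)\zeta\overset{d}{=}\Psi(\mathsf L)\operatorname{adj}\Phi_0(\mathsf L)e,\qquad \chi(1)N_{\theta_j}c_j\to\Psi(1)\operatorname{adj}\Phi_0(1)\mathbb E\varepsilon_1.\tag{2}$$

Let $T=\Psi\Phi_0^{-1}$, and let $\Sigma$ and $\Sigma'$ be the covariances of $e_1$ and $\zeta_1$. Equating spectral densities gives $T\Sigma T^*=\Sigma'$ on the unit circle. As $\Sigma$ is positive definite, $T$ has no poles there. Also $\Sigma'$ is nonsingular, because $v^\top\Sigma'v=0$ forces $v^\top\Psi\equiv0$ and hence $v=0$. So $T$ is invertible on the circle and $\det\Psi\not\equiv0$.

On the circle, $|\det\Psi_{\theta_j}|\le2^DM(\theta_j)\det N_{\theta_j}$. Hence $\det N_{\theta_j}$ stays away from zero, the $\theta_j$ are bounded, and we may assume $\theta_j\to\theta$. After multiplying $\zeta$ and $T$ by $N_\theta^{-1}$, we have $T=\Phi_\theta\Phi_0^{-1}$ and $T(0)=I$.

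Expand $T=\sum_{k\in\mathbb Z}T_k\omega^k$ on the circle; the coefficients decay exponentially. Choose real Laurent polynomials $q_k$ with $q_k\chi\to1$ in $L^2$ of the circle. Applying $q_k(\mathsf L)$ to (2) and passing to the limit gives

$$\zeta\overset d=T(\mathsf L)e.\tag{3}$$

(a) Here $T=I$. By (2) and (3), the constants $c_j'=c_j-\mathbb E\varepsilon_1$ satisfy $d_w(g_j(\cdot+c_j'),g_0)\to0$ and $\chi(1)c_j'\to0$.

(b) We have $T(\omega)=I+\omega\Delta(I-\omega A)^{-1}B$. Since $\Delta P=0$, we may replace $A$ by $A(I-P)$, so $T$ has no poles inside the circle. Thus $\Sigma'=\Sigma+\sum_{k\ge1}T_k\Sigma T_k^\top$, and $T\neq I$ implies $\det\Sigma'>\det\Sigma$. So $|\det T|>1$ on the circle. By Jensen's formula, the mean of $\log|\det T|$ there is $\log(M(\theta)/M_0)$.

(c) Infinitely many $T_k$ are nonzero. Otherwise $T$ would be a polynomial of some degree $k\ge1$, and $\zeta$ would have lag-$k$ covariance $T_k\Sigma\ne0$.

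Let $\psi$ and $\psi_\zeta$ be the logarithms of the characteristic functions of $e_1$ and $\zeta_1$. They are twice continuously differentiable near zero. For a sequence of row vectors $b$ with small $\ell^1$ norm, (3) gives

$$\sum_s\psi_\zeta(b_s)=\sum_t\psi(a_t),\qquad a_t=\sum_sb_sT_{s-t}.$$

Differentiating in $b_s$ and $b_{s'}$, with $s\ne s'$, yields $\sum_tT_{s-t}\psi''(a_t)T_{s'-t}^\top=0$. The map $b\mapsto a$ is boundedly invertible on $\ell^1$, so we may take $a_0=u$, for any small $u$, and all other $a_t$ zero. Subtracting the identity at $u=0$ gives

$$T_s\{\psi''(u)-\psi''(0)\}T_{s'}^\top=0,\qquad s\ne s'.$$

Since $T$ is invertible, the rows of finitely many $T_{s'}$ span $\mathbb R^d$. Choose $s$ outside this finite set with $T_s\neq0$, and let $v^\top$ be a nonzero row of $T_s$. Then $v^\top\psi''(u)=v^\top\psi''(0)$ for all small $u$. The characteristic function of $v^\top e_1$ therefore agrees with a normal one near zero, and hence everywhere. □

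## 3 Posterior Consistency

### 3.1 Preliminaries and notation

Let $\mu$ be the minimal polynomial of $A$ on $\mathcal U$, and $r$ its degree. Let $m_0$ be the product of the moduli of its zeros, with multiplicity. Then $\theta_0$ is regular if and only if $r=\dim\mathcal U$, or equivalently $m_0=M_0$.

For $z\in\mathcal U$ put $K_z=(z,Az,\dots,A^{r-1}z)$. Then $AK_z=K_z\Gamma$, where $\Gamma$ is the companion matrix of $\mu$. We have $|\det\Gamma|=m_0$, and $\Gamma^{-t}\to0$ exponentially fast. If $\mathcal U=\{0\}$, these matrices are empty and $m_0=1$.

All volumes below are computed from one fact. Let $K$ be a $D\times r$ matrix of rank $r$, and let the columns of $K^\perp$ be an orthonormal basis for the orthogonal complement of its range. Then

$$\Delta\mapsto(\Delta K\Gamma^n,\Delta K^\perp)\quad\text{has Jacobian}\quad\det(K^\top K)^{d/2}\,m_0^{dn}.\tag{4}$$

With inverses taken on $\mathcal U$, define

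$$Z=PS_0+\sum_{t\ge1}A^{-t}PB\varepsilon_t,\qquad U_t=-\sum_{j\ge1}A^{-j}PB\varepsilon_{t+j}.$$

Then $PS_t=A^tZ+U_t$, and $(\varepsilon_t,U_{t-1})$ is stationary, ergodic and square integrable.

**Lemma 3.1.** *Almost surely, $K_Z$ has rank $r$ and $\max_{t\le n}|S_t-A^tZ|\le n^{D+1}$ for all large $n$.*

*Proof.* Some vector of $\mathcal U$ has annihilating polynomial $\mu$, so $K_z$ has rank $r$ outside a proper algebraic subset. The vector $Z$ has a density on $\mathcal U$, being $A^{-p}PS_p$ plus an independent term. Finally, $S_t-A^tZ=(I-P)S_t+U_t$ has second moment $O(t^{2D})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma. □

From now on $\eta>0$ is sufficiently small. We write $u\lesssim v$ if $u\le e^{C\eta n}v$ for all large $n$, uniformly in the other variables, with $C$ independent of $\eta$.

Let $\mathbb L$ be the integer lattice of an orthonormal basis of $\mathcal U$. Let $\mathcal Z_n$ consist of the $z\in A^{-n}\mathbb L$ for which all singular values of $K_z$ lie in $[1/n,n]$. The lattice cells have volume $M_0^{-n}$ and bounded diameter, so $\#\mathcal Z_n\lesssim M_0^n$. For $z\in\mathcal Z_n$ define

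$$E_{n,z}=\Big\{\max_{0\le t\le n}|S_t-A^tz|\le n^{D+2}\Big\},\qquad \mathcal D_{n,z}=\{\theta:|\Delta|\le e^{\eta n},\ |\Delta K_z\Gamma^n|\le e^{4\eta n}\}.$$

Choosing $z$ with $|A^n(z-Z)|\le\sqrt D$ shows that, almost surely, $E_n=\bigcup_zE_{n,z}$ occurs for all large $n$.

### 3.2 The numerator

The first bound holds for every $g$. Its source is that an i.i.d. sequence, whatever its law, is very unlikely to grow geometrically.

**Lemma 3.2.** *There is $c=c(\eta)>0$ such that, for large $n$ and all $z\in\mathcal Z_n$,*

$$\mathbb P_{\theta,g}(E_{n,z})\le1/\lfloor cn\rfloor!$$

*whenever $|\Delta|\le e^{\eta n}$ and $\theta\notin\mathcal D_{n,z}$.*

*Proof.* On $E_{n,z}$ we have $X_{t+1}-\theta_0S_t=B^\top(S_{t+1}-AS_t)=O(n^{D+2})$. Hence $\Xi_t=(\xi_{t+1},\dots,\xi_{t+r})$ satisfies

$$|\Xi_t-\Delta K_z\Gamma^t|\le e^{2\eta n},\qquad0\le t\le n-r.$$

Choose $k\ge r$ with $|\Gamma^{-k}|\le1/4$, and put $a_j=|\Delta K_z\Gamma^{n-jk}|$. Then $a_{j+1}\le a_j/4$. Also $a_j\ge a_0|\Gamma^k|^{-j}\ge e^{3\eta n}$ for $j\le cn$, where $c=\eta/\log|\Gamma^k|$.

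So on $E_{n,z}$ the numbers $|\Xi_{n-jk}|$, $1\le j\le cn$, are strictly decreasing. Under $\mathbb P_{\theta,g}$ they are i.i.d., which gives the bound. □

The next lemma measures how hard it is for an explosive model to follow a prescribed path.

**Lemma 3.3.** *For every event $F$ determined by $\xi_{p+1},\dots,\xi_n$,*

$$\mathbb P_{\theta,g}(E_{n,z}\cap F)\le(2n^{D+2})^D\,\|g\|_\infty^p\,M(\theta)^{p-n}\,\mathbb P_{\theta,g}(F).$$

*Proof.* Condition on $\xi_{p+1},\dots,\xi_n$. Then $S_p$ has a density bounded by $\|g\|_\infty^p$, and $S_n$ equals $A_\theta^{n-p}S_p$ plus a constant. The constraints at times $p$ and $n$ confine $S_p$ to a box with sides $2n^{D+2}/\max(1,\sigma_i)$, where the $\sigma_i$ are the singular values of $A_\theta^{n-p}$.

By Weyl's inequality [Bhatia, 1997, Chapter II], the product of the $k$ largest singular values is at least that of the $k$ largest moduli of eigenvalues. Hence $\prod_i\max(1,\sigma_i)\ge M(\theta)^{n-p}$. □

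**Lemma 3.4.** *For every $\delta>0$ there are $c_\delta>0$ and events $F_n$, determined by $X_1,\dots,X_n$ and almost surely occurring for all large $n$, with the following property. For large $n$ and every $(\theta,g)$ with $\rho(\theta,g)>\delta$, some event $F\supset F_n$ is determined by $\xi_{p+1},\dots,\xi_n$ and satisfies $\mathbb P_{\theta,g}(F)\le e^{-c_\delta n}$.*

*Proof.* For $j\le1/\delta$, average $\varphi_j$ over the shifts of the sequence (1) that use only the times $D+p<t\le n$. Let $F_n$ be the event that, for all such $j$ and all $\theta$, this average is within $\delta/2$ of $\mathbb E\varphi_j(\Psi_\theta(\mathsf L)V)$. The averages are Lipschitz in $\Psi_\theta$, with constant $O(n^{-1}\sum_{t\le n}|V_t|)$. By compactness and the ergodic theorem, $F_n$ occurs eventually.

If $\rho(\theta,g)>\delta$, then for some $j\le1/\delta$ the two expectations in the definition of $\rho$ differ by more than $\delta$. Let $F$ be the event that this average differs from its $\mathbb P_{\theta,g}$-mean by more than $\delta/2$. Then $F\supset F_n$. By (1), the average is a function of $\xi_{p+1},\dots,\xi_n$, and changing one argument changes it by $O(1/n)$. The bounded differences inequality [McDiarmid, 1989] gives the result. □

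For a Borel set $\Theta$ of coefficient matrices, define

$$w(\Theta)=\lim_{\eta\downarrow0}\limsup_n\frac1n\log\max_{z\in\mathcal Z_n}\int_{\Theta\cap\mathcal D_{n,z}}\Big(\frac{M_0}{M(\theta)}\Big)^n\mathrm d\Lambda(\theta).$$

**Lemma 3.5.** *For every $\Theta$ and $\delta>0$, almost surely,*

$$\limsup_n\tfrac1n\log L_n(\theta\in\Theta)\le w(\Theta),\qquad\limsup_n\tfrac1n\log L_n(\rho>\delta)\le w(\mathbb R^{d\times D})-c_\delta.$$

*If $\Lambda$ is diffuse, then*

$$w(\Theta)\le-d\log m_0+\log\frac{M_0}{\max(m_0,\inf_\Theta M)}.\tag{5}$$

*If $\theta_0$ is regular, then $w(\{|\Delta P|>\delta\})=-\infty$.*

*Proof.* For any event $F$ determined by the sample, $\mathbb E_0[1_FR_n(\theta,g)]\le\mathbb P_{\theta,g}(F)$. Therefore

$$\mathbb E_0[1_{E_n\cap F_n}L_n(\mathcal A)]\le\sum_{z\in\mathcal Z_n}\int_{\mathcal A}\mathbb P_{\theta,g}(E_{n,z}\cap F_n)\,\mathrm d\Pi.$$

By Lemma 3.2 and the moments of $\Lambda$, the part with $\theta\notin\mathcal D_{n,z}$ decays faster than every exponential. On the rest, apply Lemma 3.3, taking for $F$ either the sure event or the event of Lemma 3.4. We have $M(\theta)^p\lesssim1$ there, $\#\mathcal Z_n\lesssim M_0^n$ and $\int\|g\|_\infty^p\mathrm dQ<\infty$. Markov's inequality and the Borel–Cantelli lemma give the first two claims on letting $\eta\downarrow0$.

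For $\theta\in\mathcal D_{n,z}$ put $\theta'=\theta+\Delta K_zK_z^+$, where $K_z^+$ is the pseudoinverse. Then $|\theta'-\theta|\le e^{-\gamma n}$ for large $n$, with $\gamma>0$ independent of $\eta$. Since $A_{\theta'}K_z=K_z\Gamma$, we have $M(\theta')\ge m_0$.

The eigenvalues of two $D\times D$ matrices $A_1,A_2$ can be matched to within $4(|A_1|+|A_2|)^{1-1/D}|A_1-A_2|^{1/D}$ [Bhatia, 1997, Chapter VIII]. So $M(\theta)\ge(1-o(1))m_0$ uniformly on $\mathcal D_{n,z}$. By (4), this set has volume $\lesssim m_0^{-dn}$, and (5) follows.

In the regular case $K_zK_z^+P=P$, so $\Delta P=(\theta'-\theta)P$ tends to zero uniformly on $\mathcal D_{n,z}$. □

### 3.3 The denominator

Let $\mathcal W$ be the range of $K_Z$. For a matrix $\Delta_*$ vanishing on $\mathcal W+\ker P$, define

$$\Theta_n(\Delta_*)=\Big\{\theta:\max_{t<n}|(\Delta-\Delta_*)S_t|\le1/n\Big\}.$$

Let $h_{\Delta_*}$ be the law of $\varepsilon_1+\Delta_*U_0$, with $\Delta_*$ treated as a constant. Note that (A1) and (A2) make $\int g_0\log g_0$ finite.

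**Lemma 3.6.** *Almost surely, for every such $\Delta_*$ and every real $a$ with*

$$Q\Big\{g:\int\log g\,\mathrm dh_{\Delta_*}-\int g_0\log g_0>a\Big\}>0,$$

*we have $I_n\ge e^{an}\Lambda(\Theta_n(\Delta_*))$ for all large $n$. If $\Lambda$ is diffuse, there is a constant $\delta_0>0$ such that $\Lambda(\Theta_n(\Delta_*))\ge e^{-o(n)}m_0^{-dn}$ whenever $|\Delta_*|\le\delta_0$.*

*Proof.* Work on the event of probability one on which Lemma 3.1 holds, the average of $\log g_0(\varepsilon_t)$ converges to its mean, and the empirical law of $(\varepsilon_t,U_{t-1})$ converges together with its second moments.

For $\theta\in\Theta_n(\Delta_*)$ we have $\xi_t=\varepsilon_t+\Delta_*U_{t-1}+O(1/n)$. So the empirical law of the residuals converges to $h_{\Delta_*}$, again with second moments. By (A1), for almost every $g$,

$$\frac1n\sum_{t\le n}\log g(\xi_t)\to\int\log g\,\mathrm dh_{\Delta_*}$$

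uniformly over these $\theta$. Fatou's lemma gives the first claim.

Put $\Delta'=\Delta-\Delta_*$, and suppose that $|\Delta'K_Z\Gamma^n|$ and $|\Delta'K_Z^\perp|$ are at most $n^{-D-3}$. Then $|\Delta'|$ and $\max_{t\le n}|\Delta'A^tZ|$ are $O(n^{-D-3})$. By Lemma 3.1, $\theta\in\Theta_n(\Delta_*)$ for large $n$. The second claim follows from (4), since the prior density is bounded below near $\theta_0$. □

### 3.4 Consistency and inconsistency

The two sets of bounds match exactly when $m_0=M_0$.

**Theorem 3.1.** *Assume (A1) and (A2). If $\Lambda$ is diffuse and $\theta_0$ is regular, then for every $\epsilon>0$,*

$$\Pi^n\{|\theta-\theta_0|+d_*(g,g_0)>\epsilon\}\to0\quad\text{exponentially fast, a.s.}\tag{6}$$

*Moreover, $n^{-1}\log I_n\to-d\log M_0$ a.s.*

*Proof.* Lemma 3.6, with $\Delta_*=0$ and any $a<0$, gives the lower bound for $I_n$. The upper bound follows from Lemma 3.5 and (5). By the same lemma, for every $\delta>0$ the three sets

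$$\{\rho>\delta\},\qquad\{M>(1+\delta)M_0\},\qquad\{|\Delta P|>\delta\}$$

have exponentially small posterior mass.

For small $\delta$ they cover the set in (6). Otherwise we could choose $(\theta_j,g_j)$ in that set and outside all three, with $\delta=1/j$. The limit $\theta$ in Lemma 2.1 would satisfy $M(\theta)\le M_0$ and $\Delta P=0$. Part (b) would give $\theta=\theta_0$, and part (a) a contradiction. □

For the converse we use one more condition.

**(A3)** The density $g_0$ is bounded, positive and continuously differentiable, with $|\nabla\log g_0(x)|\le C(1+|x|)$. For every $\delta>0$ and every bounded density $h$ with finite second moment, $Q\{g:\int h\log(g_0/g)<\delta\}>0$.

The requirement on $Q$ holds if $Q$ has an atom at $g_0$. It also holds if $Q$ has the Kullback–Leibler property at every such $h$, because $\int h\log(g_0/g)\le\int h\log(h/g)$.

**Theorem 3.2.** *Assume (A1)–(A3). If $\Lambda$ is diffuse and $\theta_0$ is singular, there are constants $\epsilon,c>0$ such that, almost surely,*

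$$\Pi^n\{|\theta-\theta_0|<\epsilon\}\le e^{-cn}\quad\text{for all large }n.$$

*Proof.* Let $B_*=A^{-1}PB$, so that $U_0+B_*\varepsilon_1$ is independent of $\varepsilon_1$. By dominated convergence,

$$\ell(\Delta)=\mathbb E\log g_0(\varepsilon_1+\Delta U_0)$$

is differentiable. Since $\int\nabla g_0=0$ and $\int x\nabla g_0^\top=-I$, its derivative at zero is $\Delta\mapsto\operatorname{tr}(\Delta B_*)$.

Let $\mathcal V$ be any $A$-invariant subspace of $\mathcal U$ of dimension $r$. Let $P_{\mathcal V}$ be the orthogonal projection onto $(\mathcal V+\ker P)^\perp$. We claim that $P_{\mathcal V}B_*\ne0$. Otherwise $\mathcal V$ would contain the columns of $B_*$, and hence those of every $PA^kB$. The columns of $B,\dots,A^{p-1}B$ span $\mathbb R^D$, so this would give $\mathcal V=\mathcal U$, contrary to singularity.

These subspaces form a compact set, so $|P_{\mathcal V}B_*|$ is bounded below. Put $\Delta_{\mathcal V}=sB_*^\top P_{\mathcal V}$, for which $\operatorname{tr}(\Delta_{\mathcal V}B_*)=s|P_{\mathcal V}B_*|^2$. For a small fixed $s>0$, there is $c>0$ such that $\ell(\Delta_{\mathcal V})\ge\ell(0)+4c$ for every $\mathcal V$. We may also assume that $|\Delta_{\mathcal V}|\le\delta_0$ and that $I-\Delta_{\mathcal V}B_*$ is invertible. Then $h_{\Delta_{\mathcal V}}$ has a bounded density.

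By (A3) and Lemma 3.6, applied with $\Delta_*=\Delta_{\mathcal W}$,

$$\liminf_nn^{-1}\log I_n\ge-d\log m_0+3c.$$

Since $M$ is continuous, (5) gives $w(\{|\theta-\theta_0|<\epsilon\})\le-d\log m_0+c$ for small $\epsilon$. Lemma 3.5 completes the proof. □

### 3.5 Strong consistency

Let $H$ be the Hellinger distance, with $H^2(f,g)=1-\int\sqrt{fg}$.

**(A4)** $\int\|\nabla g\|_1\,\mathrm dQ<\infty$. For all $\delta,\beta>0$ there are $c>0$ and Borel sets $\mathcal F_{n,j}$ of Hellinger diameter at most $\delta$ such that, for large $n$,

$$\sum_j\sqrt{Q(\mathcal F_{n,j})}\le e^{\beta n},\qquad Q\Big(\bigcup_j\mathcal F_{n,j}\Big)\ge1-e^{-cn}.$$

The covering condition is implied by the summability condition of Walker [2004], and also by the usual entropy condition on a sieve.

To recover the location of $g$, we must show that the regressors cannot imitate an intercept. Put $S_t'=(I-P)S_t$. Let $G_n(a,\beta)$ be the event that, for all $|\Delta|\le\beta$ and all $|c|\ge a$, at least $\beta n$ of the times $t<n/2$ satisfy $|\Delta S_t'-c|>\beta$.

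**Lemma 3.7.** *For every $a>0$, $\lim_{\beta\downarrow0}\liminf_n\mathbb P_0(G_n(a,\beta))=1$. If 1 is not a root and $\beta$ is small, then almost surely $G_n(a,\beta)$ occurs for all large $n$.*

*Proof.* Write $\chi(\omega)=(1-\omega)^kq(\omega)$ with $q(1)\ne0$, and let $P_1$ be the spectral projection for the root 1. By the Cayley–Hamilton theorem, for $t>D$,

$$q(\mathsf L)S_t'=q(A^{-1})P_1S_t+V_t',$$

where the inverse is taken on the range of $P_1$ and $V'$ is a finite moving average of the innovations. Almost surely, $n^{-1}\sum_{t\le n}|V_t'|$ is eventually bounded by a constant.

Suppose that $G_n(a,\beta)$ fails at $(\Delta,c)$ for such a large $n$. The row vector $v=c^\top\Delta\,q(A^{-1})P_1/(q(1)|c|^2)$ then satisfies

$$|v|\le C_a\beta,\qquad\frac1n\sum_{t<n/2}\min(1,|vS_t-1|)\le C_a\beta.\tag{7}$$

If 1 is not a root, then $v=0$, and (7) is impossible for small $\beta$.

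In general, $vS_t-vS_0$ lies in the span $\mathcal L$ of the sequences $t,\dots,t^D$ and the coordinates of $\sum_{i\le t}\binom{t-i}{j}(\varepsilon_i-\mathbb E\varepsilon_i)$, $0\le j<D$. So (7) implies

$$\kappa_n:=\inf_{y\in\mathcal L}\frac1n\sum_{t<n/2}\min(1,|y_t-1|)\le C_a'\beta.$$

It remains to show that $1/\kappa_n$ is tight. By Donsker's theorem, the rescaled generators of $\mathcal L$ converge jointly in law, uniformly on $[0,1/2]$, as in Chan and Wei [1988]. The limits are $s,\dots,s^D$ and the coordinates of the $j$-fold integrals of a nondegenerate Brownian motion.

These limits and the constant 1 are almost surely linearly independent, since a combination whose lowest order of integration is $j$ is not $j+1$ times differentiable. Pass to an almost surely convergent representation. If $\kappa_n\to0$ along a subsequence, normalizing the coefficients of $y-1$ and taking limits would give a nontrivial linear relation. So $\liminf\kappa_n>0$ in this representation, which proves tightness. □

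**Theorem 3.3.** *Assume (A1), (A2) and (A4). If $\Lambda$ is diffuse and $\theta_0$ is regular, then for all $R,\epsilon>0$,*

$$\Pi^n\Big\{\sup_{|s|\le R}H\big(f_{\theta,g}(\cdot|s),f_0(\cdot|s)\big)>\epsilon\Big\}\to0$$

*in probability. The convergence is almost sure if 1 is not a root.*

*Proof.* Put $\delta=\epsilon/2$. Choose $a>0$ such that $H(g_0(\cdot+c),g_0)\le\delta/2$ for $|c|<a$. Let $0<\beta<a/R$, and write $G_n=G_n(a,\beta)$. By Theorem 3.1 and Lemma 3.7, it suffices to prove that $1_{G_n}\Pi^n(\mathcal A)\to0$ a.s., where

$$\mathcal A=\{|\Delta|\le\beta,\ H(g,g_0)>\delta\}.$$

Choose $\tau\in(0,\delta/2)$ such that $H(g_0(\cdot+s),g_0)\le2\tau$ implies $|s|\le\beta/2$. If $H(g,g_0)>\delta$, the triangle inequality shows that the set

$$\{s:H(g(\cdot+s),g_0)\le\tau\}\tag{8}$$

has diameter at most $\beta/2$ and contains no point of norm less than $a$.

Let $\mathcal D_n=\{|\Delta|\le\beta,\ |\Delta A^nP|\le e^{5\eta n}\}$. By regularity, it contains every $\mathcal D_{n,z}\cap\{|\Delta|\le\beta\}$. By Lemma 3.2 we may therefore ignore $\theta\notin\mathcal D_n$. We have $\Lambda(\mathcal D_n)\lesssim m_0^{-dn}$. Also, on $E_n$,

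$$|\Delta PS_t|\le e^{-\gamma n}\qquad\text{for }\theta\in\mathcal D_n,\ t<n/2,\tag{9}$$

where $\gamma>0$ does not depend on $\eta$.

Fix $\beta_1\in(0,\gamma/2)$. Take the sets in (A4) with diameter $\tau/4$ and exponent $\beta_1$, and remove the densities with $\|\nabla g\|_1>e^{\beta_1n}$. The densities left uncovered have prior mass at most $e^{-c'n}$ for some $c'>0$. They contribute at most $\Lambda(\mathcal D_n)e^{-c'n}$ to the expected numerator. This is negligible against $I_n$ when $\eta$ is small relative to $c'$.

Partition $\mathcal D_n$ into $e^{O(\beta_1n)}$ sets of diameter at most $e^{-2\beta_1n}$. Form their products with the sets of densities, and intersect with $\mathcal A$. In each nonempty cell $\mathcal C$, choose one transition density $f'$.

Call $t$ *good* if every transition density of $\mathcal C$ at $S_t$ is within $\tau/2$ of $f'(\cdot|S_t)$, and $H(f'(\cdot|S_t),f_0(\cdot|S_t))>\tau$. On $E_n$, for large $n$, the first requirement holds for all $t<n/2$. This follows from (9), the bound $|S_t'|=O(n^{D+2})$ and $\|g(\cdot+s)-g\|_1\le|s|\|\nabla g\|_1$. By (8) and (9), there are at least $\beta n$ good times on $E_n\cap G_n$.

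We now use the martingale argument of Walker [2004]. At a good time, convexity of $H^2$ places the predictive density restricted to $\mathcal C$ at distance at least $\tau/2$ from $f_0(\cdot|S_t)$. Hence

$$\mathbb E_0\big[\sqrt{L_{t+1}(\mathcal C)}\mid X_1,\dots,X_t\big]\le(1-\tau^2/4)\sqrt{L_t(\mathcal C)}.$$

At other times this holds with factor 1. If $k_t$ counts the good times before $t$, then $(1-\tau^2/4)^{-k_t}\sqrt{L_t(\mathcal C)}$ is a supermartingale. Therefore

$$\mathbb E_0\Big[1_{E_n\cap G_n}\sum_{\mathcal C}\sqrt{L_n(\mathcal C)}\Big]\le e^{-\beta\tau^2n/4}\sum_{\mathcal C}\sqrt{\Pi(\mathcal C)}\lesssim e^{-\beta\tau^2n/4+O(\beta_1n)}m_0^{-dn/2}.$$

Choose $\beta_1$ small and then $\eta$ small. By the Borel–Cantelli lemma, eventually $1_{G_n}\sum_{\mathcal C}L_n(\mathcal C)\le e^{-\beta\tau^2n/4}m_0^{-dn}$. Since $I_n=e^{o(n)}m_0^{-dn}$, the result follows. □

## 4 A prior for all coefficient matrices

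Theorem 3.2 suggests giving prior mass to matrices with repeated roots. Such mass also helps false models, so the exponents must be computed again. We use the stratification by Jordan type [Arnold, 1971] and the description of a matrix polynomial by a standard pair [Gohberg et al., 1982].

A *type* is a decomposition of $\mathbb R^D$ into factors $\mathbb R^{n_i}$ and $\mathbb C^{n_i}$, with a list of Jordan block sizes for each factor. There are finitely many types. Let $J_i(\lambda_i)$ be the Jordan matrix on the $i$th factor with the single eigenvalue $\lambda_i$, real or complex according to the factor. Regard $J=\bigoplus_iJ_i(\lambda_i)$ as a real $D\times D$ matrix.

For $Y\in\mathbb R^{d\times D}$, let $\mathcal O=\mathcal O(\lambda,Y)$ have block rows $YJ^{p-1},\dots,YJ,Y$. When $\mathcal O$ is invertible, put

$$\theta(\lambda,Y)=YJ^p\mathcal O^{-1},\qquad\text{so that}\qquad A_\theta=\mathcal OJ\mathcal O^{-1}.$$

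The *Jordan prior* $\Lambda_J$ chooses uniformly among the types for which $\mathcal O$ can be invertible. It then draws $(\lambda,Y)$ from the density proportional to $\exp(-|\lambda|^2-|Y|^2-|\mathcal O^{-1}|)$ and returns $\theta(\lambda,Y)$. It has moments of all orders.

Let $m_*$ be the product of the moduli of the *distinct* explosive roots, and put

$$w_*=\log M_0-d\log m_0-\log m_*.$$

**Lemma 4.1.** *Almost surely, $\Lambda_J(\Theta_n(0))\ge e^{nw_*-o(n)}$.*

*Proof.* Write $A=\mathcal O_0J_0\mathcal O_0^{-1}$ in real Jordan form, with one factor for each real root or conjugate pair. The companion structure forces $\mathcal O_0=\mathcal O(\lambda_0,Y_0)$, where $Y_0$ is its last block row. The prior density of this type is bounded below near $(\lambda_0,Y_0)$.

Let $b=n^{-k}$, with $k$ large. The set of $\lambda$ with $|\lambda_i-\lambda_{0,i}|\le b\max(1,|\lambda_{0,i}|)^{-n}$ for all $i$ has volume $e^{-o(n)}m_*^{-n}$. On this set, $|J^t-J_0^t|\le n^Cb$ for $t\le n+p$, with $C$ independent of $k$.

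There are at least $e^{-o(n)}M_0^n$ points $z\in Z+A^{-n}\mathbb L$ with $|z-Z|\le b$. For each, put $K_z'=\mathcal O_0^{-1}K_z$ and

$$\mathcal Y_z=\{Y:|(YK_z'-Y_0K_Z')\Gamma^n|\le b,\ |(Y-Y_0)(K_z')^\perp|\le b\}.$$

By (4), $\mathcal Y_z$ has volume $e^{-o(n)}m_0^{-dn}$. For $Y\in\mathcal Y_z$ we have $|Y-Y_0|=O(b)$ and

$$|\mathcal O(\lambda_0,Y)\mathcal O_0^{-1}A^tz-A^tZ|=O(b),\qquad t\le n.\tag{10}$$

If $Y$ also lies in $\mathcal Y_{z'}$, then (10) at $t=n$ gives $|A^n(z-z')|=O(b)$, so $z=z'$. The sets $\mathcal Y_z$ are thus disjoint, and all these pairs $(\lambda,Y)$ together have prior mass at least $e^{nw_*-o(n)}$.

For such a pair, put $x=\mathcal O_0^{-1}z$. By (10) and the bound on $J^t-J_0^t$, we have $|\mathcal OJ^tx-A^tZ|=O(n^Cb)$ for $t\le n$. The first sequence is an orbit of $A_\theta$ and the second an orbit of $A$. So $|\Delta A^tZ|=O(n^Cb)$ for $t<n$. Also $|\Delta|=O(b)$. By Lemma 3.1, $\theta\in\Theta_n(0)$ when $k$ and $n$ are large. □

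**Lemma 4.2.** *For the Jordan prior, $w(\mathbb R^{d\times D})\le w_*$.*

*Proof.* The claim is trivial if $r=0$. Otherwise fix a type and $z\in\mathcal Z_n$. We must show that

$$\int_{\mathcal D_{n,z}}M(\theta)^{-n}\,\mathrm d\Lambda_J\lesssim m_0^{-dn}m_*^{-n}.\tag{11}$$

We restrict throughout to $|\lambda|+|Y|+|\mathcal O^{-1}|\le e^{\eta n}$, since the remaining prior mass decays faster than every exponential.

*Reduction to a volume.* If $\theta\in\mathcal D_{n,z}$, the sequence $y_t=\mathcal O^{-1}A^tz$ satisfies

$$|y_{t+1}-Jy_t|=|\mathcal O^{-1}B\Delta A^tz|\lesssim1,\qquad t\le n.$$

Define $x$ factor by factor, with $x_i=(y_0)_i$ if $|\lambda_i|\le1$ and $x_i=J_i^{-n}(y_n)_i$ otherwise. The positive powers of $J_i$ in the first case, and its negative powers in the second, grow at most polynomially. Hence

$$\max_{0\le t\le n}|J^tx-\mathcal O^{-1}A^tz|\le e^{C_1\eta n}\tag{12}$$

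for a constant $C_1$. With $C_1$ large enough, this remains true when each $x_i$ is moved by at most $\max(1,|\lambda_i|)^{-n}$. These moves fill a volume of at least a constant times $M(\theta)^{-n}$.

So the contribution of this type to (11) is at most a constant times the volume of the set $\Omega$ of triples $(\lambda,Y,x)$ satisfying (12). On $\Omega$, $|x|\lesssim1$.

*The sections in $Y$.* Fix $(\lambda,x)$, and suppose that both $Y$ and $Y'$ satisfy (12). Multiplying (12) by $\mathcal O$ or $\mathcal O'$ and taking last block rows gives $|(Y-Y')J^tx|\lesssim1$. Using (12) for $Y'$ at the last $r$ times, we obtain

$$|(Y-Y')\mathcal O'^{-1}K_z\Gamma^n|\lesssim1.$$

The singular values of $\mathcal O'^{-1}K_z$ are $\gtrsim1$. By (4), the section has volume $\lesssim m_0^{-dn}$.

*The possible values of $\lambda$.* Fix $x$, and suppose that $(\lambda,Y,x)\in\Omega$ for some $Y$. Let $\alpha$ be a zero of $\mu$, of multiplicity $k_\alpha$, and put $\nu(u)=\mu(u)/(u-\alpha)$. Then $\nu(A)z$ is an eigenvector of $A$ for $\alpha$, of norm at least $1/n$. By (12), the complex vector $y=\nu(J)J^{n-r}x$ satisfies

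$$|y|\gtrsim|\alpha|^n,\qquad|(J-\alpha)y|\lesssim1.$$

Over $\mathbb C$, the matrix $J$ splits into the $J_i$ and the conjugates of the complex $J_i$. Take the summand in which $y$ has its largest component. Replacing $\alpha$ by $\bar\alpha$ if necessary, we may assume that it is $J_i$. If $\lambda_i\ne\alpha$, then $|(J_i-\alpha)^{-1}|\le C\max(1,|\lambda_i-\alpha|^{-D})$. So $\lambda_i$ is exponentially close to $\alpha$, and consequently

$$|\nu(J_i)x_i|\gtrsim1,\qquad|\mu(J_i)x_i|\lesssim|\alpha|^{-n}.$$

The identity

$$\mu'(u)=k_\alpha\nu(u)+\mu(u)\sum_{\alpha'\ne\alpha}\frac{k_{\alpha'}}{u-\alpha'}$$

now gives $|\mu'(J_i)x_i|\gtrsim1$.

Thus some coordinate $f(\lambda_i)$ of $\mu(J_i(\lambda_i))x_i$ satisfies $|f|\lesssim|\alpha|^{-n}$ and $|f'|\gtrsim1$. This coordinate is a polynomial of degree at most $r$, so it takes each value at most $r$ times. By the change of variables formula, such $\lambda_i$ form a set of length $\lesssim|\alpha|^{-n}$ for a real factor, and of area $\lesssim|\alpha|^{-2n}$ for a complex one.

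A nonreal $\alpha$ requires a complex factor. Distinct nonconjugate zeros require distinct factors, and there are finitely many ways to assign them. The other coordinates of $\lambda$ range over a volume $\lesssim1$. So the possible $\lambda$ have volume $\lesssim m_*^{-n}$. Fubini's theorem gives (11). □

**Theorem 4.1.** *Let $\Lambda=\Lambda_J$ and assume (A1) and (A2). Suppose that $v^\top\varepsilon_1$ is not normal for any $v\ne0$. Then (6) holds for every $\theta_0\in\mathbb R^{d\times D}$ and every $\epsilon>0$.*

*Proof.* Lemmas 3.6 and 4.1 give $\liminf n^{-1}\log I_n\ge w_*$. By Lemmas 3.5 and 4.2, the set $\{\rho>\delta\}$ has exponentially small posterior mass for every $\delta>0$. So does $\{M>R\}$ for a large fixed $R$, since $w(\{M>R\})\le\log(M_0/R)$. By parts (c) and (a) of Lemma 2.1, these two sets cover the set in (6) when $\delta$ is small. □

## 5 Illustrations

### 5.1 Nonparametric Mixture Model

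Let $g=\int N(\cdot|y,\Sigma)\,\mathrm dF(y)$, where $F$ is a Dirichlet process with a nondegenerate normal base measure and $\Sigma^{-1}$ is an independent nonsingular Wishart matrix. We check the conditions along the lines of Wu and Ghosal [2008] and Shen et al. [2013].

We have $\|g\|_\infty\le(\det\Sigma)^{-1/2}$ and $\|\nabla g\|_1\le(\operatorname{tr}\Sigma^{-1})^{1/2}$, and both bounds have moments of all orders. Restricting $F$ to a ball gives a quadratic lower bound on $\log g$. So $Q$ satisfies (A1) and the gradient condition in (A4).

Let $h$ be a bounded density with finite second moment, and let $h_\sigma=h*N(0,\sigma^2I)$, with $\sigma\le1$. Then $h_\sigma\ge c\bar h_\sigma$, where $\bar h_\sigma$ is the histogram of $h$ on cubes of side $\sigma$. Splitting at $\bar h_\sigma(x)=e^{-|x|}$ shows that

$$\int h\log_+^2(1/\bar h_\sigma)=\int\bar h_\sigma\log_+^2(1/\bar h_\sigma)$$

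is bounded in $\sigma$. By uniform integrability, $\int h\log(h/h_\sigma)\to0$ as $\sigma\to0$. The map $(F,\Sigma)\mapsto\int h\log g$ is continuous by dominated convergence, and the prior has full support. So $Q$ has the Kullback–Leibler property at every such $h$.

For the covering condition, fix small $a,\delta'>0$ and let $k=\lfloor an/\log n\rfloor$. Keep the mixtures whose first $k$ stick-breaking atoms have norm at most $n$ and total weight at least $1-\delta'$, and for which the eigenvalues of $\Sigma$ lie in $[1/n,e^{an}]$. The weight condition fails with probability at most $C_{\delta'}^k/k!$, and the others fail with exponentially small probability. Discretizing the atoms, the weights and $\Sigma$ gives a cover by $e^{O(an)}$ sets of $L_1$ diameter $O(\delta')$. This proves (A4).

Now take a nondegenerate normal prior on the coefficients. By Theorem 3.3, the posterior is strongly consistent in probability for every scalar autoregression of the chosen order, whatever its roots, and every bounded $g_0$ of finite variance. In higher dimensions, if $g_0$ is smooth in the sense of (A3), it is consistent if and only if $\theta_0$ is regular.

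### 5.2 Two Series with a Common Root

Let $d=2$, $p=1$ and $\theta_0=\lambda I$, with $\lambda>1$. Then $M_0=\lambda^2$ and $m_0=m_*=\lambda$.

Suppose first that $g_0$ is known and standard normal. For every $x$,

$$\mathbb E_0\big[H^2\big(f_{\theta,g_0}(\cdot|X_1),f_0(\cdot|X_1)\big)\mid X_0=x\big]\ge1-(1+|\Delta|^2/4)^{-1/2}.$$

By inequality (9) of Antoniano-Villalobos and Walker [2015], their two-step distance from $f_0$ is therefore bounded below outside each neighbourhood of $\theta_0$. Yet every diffuse prior satisfying (A1) is inconsistent, by Theorem 3.2. Separation from every starting point cannot replace ergodicity.

Suppose next that the innovations have independent Student coordinates with more than two degrees of freedom, and take $Q$ from Section 5.1. Every such diffuse prior is again inconsistent, while the Jordan prior is consistent by Theorem 4.1. Its component on the scalar matrices raises the mass of the coefficients that track the data from order $\lambda^{-2n}$ to order $\lambda^{-n}$.

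## 6 Discussion

Without ergodicity, the exponential order of the denominator depends on the prior, and it decides consistency. A diffuse prior pays $m_0^{-dn}$ to fit the explosive trend. A competitor which fits the same trend can gain a factor of at most $(M_0/M(\theta))^n$, and it must have $M(\theta)\ge m_0$ asymptotically. So no gain is possible when $M_0=m_0$. When $M_0>m_0$, the trend leaves an explosive direction unconstrained, and in that direction the regressor is correlated with the next innovation. The Jordan prior gives the true type enough mass to offset this gain.

Several questions remain. When 1 is a root, we recover the location of $g$ only in probability. Theorem 4.1 gives weak consistency for $g$ and says nothing about innovations with a normal linear combination. We have also kept the order fixed and the dynamics linear. Lemmas 3.2 and 3.3 rest on the exchangeability of the residuals and on the expansion of volume, so they may have analogues for nonlinear transient models.
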